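\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lem}{Lemma}
\newtheorem{ther}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{deft}{Definition}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathsf{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{On the Optimal Margin of Vector and Lattice Quantizers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we determine the best asymptotic distribution of the margin of an $N$-dimensional quantizer, that is, of the distance from the input to the boundary of its cell. Consider an i.i.d.\ source with a positive $C^1$ density of finite variance and finite Fisher information, and quantizers of rate $R$ that meet the squared-error distortion $D$ with probability tending to one. For each fixed $\zeta>0$, the margin exceeds $\zeta/\sqrt N$ with probability at most $e^{-\zeta\sqrt{2J(R,D)}}+o(1)$, where $J(R,D)$ is the least Fisher information of a test channel with that rate and distortion. If $J(R,D)$ is finite, one sequence of quantizers attains the bound for all $\zeta$. For lattice quantizers whose cells have unit volume and arbitrary shape, the bound holds with $2\pi e$ in place of $J(R,D)$. For any fixed accuracy, and $N$ a large power of two, we give a randomized construction of a lattice quantizer that approaches both this law and the normalized second moment $\frac1{2\pi e}$ with polynomially many arithmetic operations.
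\end{abstract}

\section{Introduction}
Vector quantizers have been judged by rate and distortion since Shannon \cite{Shannon}. For a lattice quantizer the two are combined in the Normalized Second Moment (NSM) of the cell. The best lattices have NSM tending to $\frac1{2\pi e}$, the value for a ball \cite{ZF}, and are called quantization-good. Liu, Lyu, Ling and Bai \cite{LLLB} studied this property for polar lattices, which come with a fast multilevel quantizer. They read their analysis geometrically, as saying that the cell has no sharp corners and that the distortion hardly reacts to a shift of the lattice.

This raises the question of how insensitive the \emph{output} of a good quantizer can be. The relevant quantity is the margin, the length of the smallest shift of the input that changes the output. It matters whenever two parties quantize slightly different copies of a signal and must agree, as in noise-resistant rounding \cite{KORW} and replicable estimation \cite{HIKLY}. It has also been examined for lattice quantizers on the probability simplex \cite{LGF}. Quantization goodness does not control it. A ball of unit volume has typical margin of order $1/\sqrt N$, whereas a product of $k$ copies of a good quantizer keeps its NSM and has margin $O(1/\sqrt{kN})$.

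The closest earlier results concern surface area, which describes infinitesimal shifts. Kindler \emph{et al.} \cite{KORW} found $\Z^N$-tiles of area $O(\sqrt N)$, and the search for efficient tilings of this kind was emphasized in \cite{HIKLY}. Novaga and Song \cite{NS} recently proved that the least area of a convex lattice tile is asymptotically $\sqrt2$ times that of a ball of the same volume. Their lower bound combines Gaussian smoothing with the multi-bubble theorem of Milman and Neeman \cite{MN}. For cells that need not be convex, such as those of a multilevel quantizer, a lower bound on area does not limit the margin, because area can be hidden in a thin layer. Finite shifts have been treated by applying isoperimetry to each cell separately, for example in the study of classifiers with many classes \cite{FFF}. That method loses the factor $\sqrt2$ in the exponent.

The goal of this work is to find the whole optimal distribution of the margin, for general sources and cells. It is exponential, and its parameter has a single-letter expression: the least Fisher information of a test channel with the given rate and distortion (Theorem~\ref{thm:main}). This gives an operational form to the analogy between Fisher information and surface area \cite{CC}. The main tool is an asymptotically sharp concentration inequality for many well-separated sets in Gaussian space (Theorem~\ref{thm:gauss}), whose proof does not use the multi-bubble theorem. We then obtain the corresponding bound for lattice quantizers (Theorem~\ref{thm:latconv}). To any fixed accuracy, it can be met together with the optimal NSM in polynomial time (Theorem~\ref{thm:fast}).

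Sect.~II collects the preliminaries, and Sect.~III presents the Gaussian inequality. The margin law at finite rate is given in Sect.~IV, and lattice quantizers are treated in Sect.~V. Sect.~VI concludes. The longer proofs are in the Appendix.

\emph{Notation:} Logarithms are natural. The Euclidean norm is $|\cdot|$, and $\B$ (or $\B_n$) is its closed unit ball. The symbol $\|\cdot\|$ is reserved for a norm defined in Sect.~V. The Gaussian measure $\mathcal N(0,tI)$ is denoted by $\gamma_t$, and $\bar\Phi$ is the standard normal tail function.

\section{Preliminaries}
\subsection{Quantizers and Their Margins}
A quantizer is a Borel map $Q:\R^N\to\R^N$ with countable range.

\begin{deft}
The margin of $Q$ at $x$ is $M_Q(x)\triangleq\inf\{|h|:Q(x+h)\ne Q(x)\}$.
\end{deft}

The $d$-cores of $Q$ are the sets $\{x:Q(x)=y,\ M_Q(x)>d\}$. Two different $d$-cores are at distance at least $2d$, as one sees by considering the midpoint of two of their points.

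A lattice quantizer for a lattice $\Lambda$ of covolume $V$ takes values in $\Lambda$ and satisfies $Q(x+\lambda)=Q(x)+\lambda$ for $\lambda\in\Lambda$. Its cell is $\mathcal P=Q^{-1}(0)$, and its NSM is
\[
G(Q)\triangleq\frac1{NV^{1+2/N}}\int_{\mathcal P}|x|^2dx .
\]

\subsection{Test Channels and Fisher Information}
Throughout, the source is i.i.d.\ with a positive $C^1$ density $p$ on $\R$. We assume that it has finite variance and finite Fisher information $J(p)=\int\varrho^2p$, where $\varrho=p'/p$. Let $D>0$.

\begin{deft}
A sequence $Q_N$ is $(R,D)$-admissible if $Q_N$ takes at most $e^{NR+o(N)}$ values and, for every $\delta>0$,
\[
\Pr\big(|X^{[N]}-Q_N(X^{[N]})|^2>N(D+\delta)\big)\to0,\qquad X^{[N]}\sim p^{\otimes N}.
\]
\end{deft}

A smooth test channel $W(y|x)$ has Fisher information $J_W=\E[(\partial_x\ln W(Y|X))^2]$. To cover all channels, we use the dual form of this quantity.

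\begin{deft}
For a law $\pi$ of a real pair $(X,Y)$ with $X\sim p$, let
\begin{equation}\label{eq:J}
\mathcal J(\pi)\triangleq\sup_{\phi\in C_c^\infty(\R^2)}\E_\pi\big[2(\partial_x\phi+\varrho(X)\phi)-\phi^2\big].
\end{equation}
With the convention $\inf\emptyset=\infty$, define
\[
J(R,D)\triangleq\inf\{\mathcal J(\pi):\ I(X;Y)\le R,\ \E(X-Y)^2\le D\}.
\]
\end{deft}

Call $S\in L^2(\pi)$ a score of $\pi$ if
\begin{equation}\label{eq:score}
\E[\partial_x\phi+\varrho\phi]=-\E[S\phi]\qquad\text{for all }\phi\in C_c^\infty(\R^2).
\end{equation}
Every score satisfies $\mathcal J(\pi)\le\E S^2$. If $\mathcal J(\pi)<\infty$, the Riesz representation theorem gives a score with equality. Identity \eqref{eq:score} extends to products $\phi(x)g(y)$ with $\phi\in C_c^\infty(\R)$ and $g$ bounded and Borel. Taking $g=1$ shows that $\E[S|X]=0$.

\subsection{The Gaussian Measure}
We use three classical facts \cite{BGL}.
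\begin{itemize}
\item \emph{Isoperimetry:} if $\gamma_1(A)=\bar\Phi(a)$, then $\gamma_1(A+r\B)\ge\bar\Phi(a-r)$.
\item \emph{Hypercontractivity:} if $X,X'$ are standard Gaussian vectors with correlation $c$, the map $f\mapsto\E[f(X)|X']$ is a contraction from $L^{1+\delta c^2}$ to $L^{1+\delta}$ for $\delta>0$.
\item \emph{Stam's inequality:} a density $f$ on $\R^N$ with differential entropy $h(f)$ satisfies $\int|\nabla f|^2/f\ge2\pi eN e^{-2h(f)/N}$.
\end{itemize}
We also need the level-one inequality. If $A$ has positive measure and $v(x)=\gamma_t(A-x)$, then
\begin{equation}\label{eq:level1}
|\nabla\ln v|^2\le\frac2t\ln\frac1v .
\end{equation}
Indeed, for $W\sim\gamma_t$ we have $b\triangleq\nabla\ln v(x)=\E[W\,|\,x+W\in A]/t$. Jensen's inequality then gives $1=\E e^{b\cdot W-t|b|^2/2}\ge v(x)e^{t|b|^2/2}$.

\section{Well-Separated Sets in Gaussian Space}
A Gaussian perturbation of the input with total variance equal to a large constant already meets many cells of a good quantizer. The following theorem bounds the mass that their cores can carry.

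\begin{ther}\label{thm:gauss}
For each $u>0$ there is a function $\omega_u(H)$, tending to $0$ as $H\to\infty$, with the following property. Let $A_1,A_2,\ldots$ be Borel subsets of $\R^n$, for any $n$. If $\gamma_1(A_i)\le e^{-H}$ for all $i$, and their mutual distances are at least $u/\sqrt H$, then
\[
\sum_i\gamma_1(A_i)\le e^{-u}+\omega_u(H).
\]
\end{ther}
\begin{IEEEproof}
See Appendix~\ref{app:gauss}.
\end{IEEEproof}

\begin{rem}
The bound is sharp. Take $H=\ln n$ and $A_i=\{x:x_i\ge\max_{j\ne i}x_j+u/\sqrt{2H}\}$. The gap between the two largest of $n$ standard normal variables, multiplied by $\sqrt{2\ln n}$, converges in law to a standard exponential variable. Hence the total mass tends to $e^{-u}$. Enlarging each set by half the separation would give only the bound $e^{-u/\sqrt2}$.
\end{rem}

\begin{rem}
The proof translates each set toward the center of a Gaussian window by almost $1/\sqrt2$ times the separation. Two translates can then meet only if their directions form an obtuse angle, as in the packing arguments of Blichfeldt and Rankin \cite{Rankin}. The main step is to choose a scale for the window at which most sets nearly attain equality in \eqref{eq:level1}. At that scale the obtuse pairs have negligible total overlap. Following the deficit in the level-one inequality along the heat flow is an idea found in \cite{Eldan}.
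\end{rem}

\section{The Margin Law at Finite Rate}
We can now state the main theorem.

\begin{ther}\label{thm:main}
Let $p$ be a positive $C^1$ density with finite variance and finite Fisher information, and let $X^{[N]}\sim p^{\otimes N}$.
\begin{enumerate}
\item Every $(R,D)$-admissible sequence satisfies, for every $\zeta>0$,
\begin{equation}\label{eq:law}
\limsup_{N\to\infty}\Pr\Big(M_{Q_N}(X^{[N]})>\frac{\zeta}{\sqrt N}\Big)\le e^{-\zeta\sqrt{2J(R,D)}} .
\end{equation}
\item If $J(R,D)<\infty$, there is an $(R,D)$-admissible sequence for which the probability in \eqref{eq:law} converges to the right-hand side for every $\zeta>0$.
\end{enumerate}
\end{ther}
\begin{IEEEproof}
See Appendices~\ref{app:conv} and \ref{app:ach}.
\end{IEEEproof}

Thus no choice has to be made between resisting small and large multiples of $1/\sqrt N$: one sequence is optimal for all of them. The function $J(R,D)$ obeys an analogue of the Shannon lower bound.

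\begin{cor}
We have $J(R,D)\ge1/D-J(p)$. Equality holds if $X=Y+Z$ with $Z\sim\mathcal N(0,D)$ independent of $Y$, and $R\ge h(p)-\frac12\ln(2\pi eD)$. In particular, for a Gaussian source of variance $\sigma_s^2>D$,
\[
J(R,D)=\frac1D-\frac1{\sigma_s^2}\qquad\text{for all }R\ge\frac12\ln\frac{\sigma_s^2}D .
\]
\end{cor}
\begin{IEEEproof}
Let $S$ be a score of a law with distortion at most $D$. Applying \eqref{eq:score} to smooth cutoffs of $x-y$ gives $\E[(S+\varrho)(X-Y)]=-1$. Since $\E[S|X]=0$, the Cauchy--Schwarz inequality gives $\E S^2+J(p)=\E(S+\varrho)^2\ge1/D$. If $X=Y+Z$, then $S=-Z/D-\varrho(X)$ is a score that attains equality.
\end{IEEEproof}

\begin{rem}
For a Gaussian source, the best margin is therefore already available on the rate-distortion curve. Extra rate does not improve it.
\end{rem}

\section{The Margin of Lattice Quantizers}
\subsection{The Converse}
For a lattice quantizer, the volume of the cell alone limits the margin.

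\begin{ther}\label{thm:latconv}
Let $Q_N$ be lattice quantizers with $V=1$, and let $X$ be uniform on the cell. For every $\zeta>0$,
\[
\limsup_{N\to\infty}\Pr\big(M_{Q_N}(X)>\zeta/\sqrt N\big)\le e^{-\zeta\sqrt{4\pi e}} .
\]
\end{ther}
\begin{IEEEproof}
See Appendix~\ref{app:conv}.
\end{IEEEproof}

\begin{rem}
For a ball of unit volume the corresponding limit is $e^{-\zeta\sqrt{2\pi e}}$. A cell can thus imitate a ball in second moment, but not in margin. A convex cell of unit volume and area $A$ satisfies $1-dA\le\Pr(M_Q>d)\le e^{-dA}$, the upper bound being a consequence of the Brunn--Minkowski inequality. So for convex cells Theorem~\ref{thm:latconv} is equivalent to the lower bound of \cite{NS}, of which it gives a new proof.
\end{rem}

\subsection{A Polynomial-Time Lattice Quantizer}
\begin{ther}\label{thm:fast}
For every $\delta>0$ there is a constant $c$ such that the following holds for all sufficiently large powers of two $N$. There is a lattice quantizer $Q$ with $V=1$, computable on every input with $N^c$ real arithmetic operations, such that $G(Q)\le\frac{1+\delta}{2\pi e}$ and, for $X$ uniform on the cell,
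\[
\Pr\big(M_Q(X)>\zeta/\sqrt N\big)\ge e^{-\zeta\sqrt{4\pi e}}-\delta\qquad\text{for all }\zeta>0 .
\]
The random construction below, rescaled to $V=1$, has these properties with probability at least $\frac12$.
\end{ther}

We replace the Euclidean norm by a nearby norm for which a nearest lattice point can be found by merging short lists along a binary tree. The norm belongs to the $L_p$-nested family \cite{SB}, and the merging resembles Wagner's algorithm \cite{Wagner}. The lattice is a sparse variant of the Construction A ensemble \cite{Loeliger}.

\subsubsection{The norm}
Fix a small $\varepsilon\in(0,\frac1{100})$. Let $a=8\varepsilon^{-1}\ln N$, let $b$ be the power of two in $[a/\varepsilon,2a/\varepsilon)$, and put $k=N/b$. Split the coordinates dyadically into a tree with $k$ leaves of size $b$. A node $v$ has $n_v$ coordinates, and $z_v$ is the corresponding part of $z$. Put $\|z_v\|=|z_v|$ at a leaf. At a node with children $v0$ and $v1$, put
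\[
\|z_v\|=\Big(\frac{\|z_{v0}\|^{q_v}+\|z_{v1}\|^{q_v}}2\Big)^{1/q_v},\qquad q_v=\frac{n_v}{2a}\ge\frac1\varepsilon .
\]
Let $K_v$ be the unit ball of this norm, and $K$ the one at the root. Set $\rho_v=4^{a/n_v}$. Since $\|z_{v0}\|\le2^{1/q_v}\|z_v\|$, we have
\begin{equation}\label{eq:nest}
\rho_vK_v\subseteq\rho_{v0}K_{v0}\times\rho_{v1}K_{v1},\qquad
\B_b^{\,n_v/b}\subseteq K_v\subseteq\rho_vK_v\subseteq4^\varepsilon\B_b^{\,n_v/b}.
\end{equation}

\subsubsection{The lattice}
Take a prime $P\in[N^3,2N^3]$ and put $\eta=4/P$. Attach to each node $v$ some independent uniformly random parity checks over $\mathbb F_P$ on its coordinates. Let $R_v$ be the number of checks at $v$ and its descendants. Let $\Lambda_v\subseteq\eta\Z^{n_v}$ consist of the vectors $\lambda$ such that $\lambda/\eta$ satisfies these $R_v$ checks. Write $\Lambda$ and $R_\Lambda$ for $\Lambda_v$ and $R_v$ at the root.

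The numbers of checks are chosen from the leaves upward. With $L=16^aN^7$, we require
\[
\mu_v\triangleq\frac{\vol K_v}{\eta^{n_v}P^{R_v}}\in[L,LP)
\]
away from the root, and we require the value $\mu$ at the root to lie in $[N,NP)$. This is possible for large $N$, because the ratio is at least $L$ before the checks at $v$ are added. At a leaf this holds since $\eta\le4N^{-3}$, and elsewhere since $K_v\supseteq K_{v0}\times K_{v1}$.

The checks are linearly dependent with probability at most $\sum_vP^{R_v-n_v}\le\sum_v1/\mu_v=O(1/N)$. We condition on their independence. Then $\Lambda_v$ has covolume $\eta^{n_v}P^{R_v}$.

\subsubsection{The quantization rule}
Given $x$, compute the lists $\Lambda_v\cap(x_v+\rho_vK_v)$ from the leaves upward. At a leaf we use the fact that the $m$ points of a $b$-dimensional lattice in a Euclidean ball can be listed in time $2^{O(b)}(m+1)$, up to a polynomial in the input size \cite{MV,DPV}. At any other node, \eqref{eq:nest} shows that it suffices to test all pairs from the two lists below it.

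The search \emph{overflows} if some list has more than $N^24^aLP$ elements, which can be detected in polynomial time. If it does not overflow and the root list is nonempty, output the point of that list nearest to $x$ in $\|\cdot\|$, breaking ties lexicographically. Otherwise, round $x$ with a triangular basis of $\Lambda$. Since $4\Z^N\subseteq\Lambda$, this has error at most $2$ in each coordinate.

Both cases commute with translations by $\Lambda$, so the rule is a lattice quantizer. It uses $N^{O(1/\varepsilon^2)}$ operations, counting a real power as one operation. It is analyzed in Appendices~\ref{app:lemmas} and \ref{app:fast}.

\section{Conclusion}
We have shown that, at scale $1/\sqrt N$, the optimal margin of a vector quantizer is exponentially distributed, with a parameter given by the Fisher information of a test channel. Lattice quantizers can approach their optimal law, together with the optimal NSM, in polynomial time. The degree of that polynomial is far too large for practice, and our lattices are not polar lattices. We have not determined the margin of polar lattices themselves.

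\appendix
\subsection{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}
\begin{IEEEproof}
We may assume that there are finitely many sets, each of positive measure. Put $T=2H/u^2$ and dilate the space by $\sqrt T$. Now the mutual distances are at least $\sqrt2$, and $\gamma_T(A_i)\le e^{-u^2T/2}$. Let $m=\sum_i\gamma_T(A_i)$. Fix $\theta\in(0,1)$ and $0<\eta\le\min(\frac14,\theta u/32)$. Below, $o(1)$ refers to $T\to\infty$ and is uniform in $n$ and in the sets.

For $0<t<T$ and $x\in\R^n$, define
\[
v_i=\gamma_t(A_i-x),\qquad s_i=\sqrt{\tfrac2t\ln\tfrac1{v_i}},\qquad b_i=\nabla\ln v_i .
\]
By \eqref{eq:level1}, $|b_i|\le s_i$. Write $\langle F\rangle_t=\sum_i\int v_iF_i\,d\gamma_{T-t}$, so that $\langle1\rangle_t=m$.

\emph{Step 1: choice of scale.}
Consider first $t=1$, and write $v_i=\bar\Phi(a_i)$. The sets $A_i+\frac12\B$ are disjoint, so isoperimetry gives
\[
1\ge\sum_i\bar\Phi(a_i-\tfrac12)\ge\sum_iv_ie^{a_i/2-1/8}.
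\]
The function $-e^{-a/2}\ln\bar\Phi(a)$ is bounded on $\R$. Hence $\langle s^2\rangle_1\le C$ for an absolute constant $C$.

The heat equation gives $\frac d{dt}\langle\ln\frac1v\rangle_t=\frac12\langle|b|^2\rangle_t$. Equivalently,
\[
\frac d{dt}\langle s^2\rangle_t=-\frac1t\langle s^2-|b|^2\rangle_t .
\]
Thus $\int_1^{T/2}\langle s^2-|b|^2\rangle_t\,dt/t\le C$. We can therefore fix $t\in[\sqrt T,T/2]$ such that
\begin{equation}\label{eq:scale}
\langle(s-|b|)^2\rangle_t\le\langle s^2-|b|^2\rangle_t=o(1).
\end{equation}

\emph{Step 2: choice of center.}
Hypercontractivity with $c^2=1-t/T$ gives
\[
\int v_i^{1+\delta}d\gamma_{T-t}\le\gamma_T(A_i)^{\frac{1+\delta}{1+\delta c^2}}
\le\gamma_T(A_i)\exp\Big(-\frac{\delta tu^2}{2(1+\delta)}\Big).
\]
Choose $\delta>0$ with $u^2/(1+\delta)>(u-\eta)^2$. Since $v_i^\delta=e^{-\delta ts_i^2/2}$, Markov's inequality shows that $\langle1\{s<u-\eta\}\rangle_t=o(1)$.

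Call $i$ \emph{good} at $x$ if $s_i\ge u-\eta$ and $s_i-|b_i|\le\eta^2$. By the last estimate and \eqref{eq:scale}, there is an $x$ with
\begin{equation}\label{eq:goodmass}
\sum_{i\text{ good}}v_i\ge m-o(1).
\end{equation}
Move this $x$ to the origin, and keep only the good indices. For them $b_i\ne0$, and we put $e_i=b_i/|b_i|$.

\emph{Step 3: each good set lies mostly in a half-space.}
Let $Y$ have law $\gamma_t$ conditioned on $A_i$, and let $U=e_i\cdot Y/t$. Then $\E U=|b_i|$, and
\[
\E(U-s_i)_+\le\frac1{v_i}\int_{s_i}^\infty e^{-tw^2/2}dw\le\frac1{ts_i}.
\]
Hence $\E(s_i-U)_+\le\eta^2+1/(ts_i)\le2\eta^2$ for large $T$. By Markov's inequality, the set
\[
A_i'=A_i\cap\{y:e_i\cdot y\ge t(s_i-\eta)\}
\]
has $\gamma_t(A_i')\ge(1-2\eta)v_i$.

Put $\kappa=(1+\theta)^{-1/2}$ and $C_i=A_i'-\kappa e_i$. The translation multiplies the Gaussian density at $y$ by $\exp(\kappa e_i\cdot y/t-\kappa^2/2t)$. Therefore
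\begin{equation}\label{eq:expand}
\gamma_t(C_i)\ge(1-2\eta)\,e^{\kappa(u-2\eta)-1/t}\,v_i .
\end{equation}
For large $T$ we also have $C_i\subseteq\{y:e_i\cdot y\ge t\beta_i\}$, where $\beta_i=s_i-2\eta$. Note that $\beta_i\ge u/2$ and $s_i\le2\beta_i$.

\emph{Step 4: the translates are almost disjoint.}
Let $i\ne j$. If $e_i\cdot e_j>-\theta$, then $\kappa|e_i-e_j|<\sqrt2$, and so $C_i\cap C_j=\emptyset$.

Otherwise put $w=\beta_ie_i+\beta_je_j$. Every $y\in C_i\cap C_j$ has $w\cdot y\ge t(\beta_i^2+\beta_j^2)$, and $|w|^2\le\beta_i^2+\beta_j^2-2\theta\beta_i\beta_j$. Markov's inequality for $e^{w\cdot y}$ gives
\[
\gamma_t(C_i\cap C_j)\le\exp\Big(-\frac t2(\beta_i^2+\beta_j^2)-t\theta\beta_i\beta_j\Big).
\]
Moreover,
\[
\tfrac12(s_i^2-\beta_i^2)\le2\eta s_i\le\frac{8\eta}u\beta_i\beta_j\le\frac\theta4\beta_i\beta_j ,
\]
and the same holds with $i$ and $j$ exchanged. It follows that $\gamma_t(C_i\cap C_j)\le v_iv_je^{-t\theta u^2/8}$.

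Since $\sum_iv_i\le1$, Bonferroni's inequality yields $\sum_i\gamma_t(C_i)\le1+o(1)$. Together with \eqref{eq:goodmass} and \eqref{eq:expand}, this gives
\[
m\le(1-2\eta)^{-1}e^{-\kappa(u-2\eta)}+o(1).
\]
Finally, let $\eta\to0$ and then $\theta\to0$.
\end{IEEEproof}

\subsection{Proofs of Theorem \ref{thm:main}, Part 1, and Theorem \ref{thm:latconv}}\label{app:conv}
As in \cite{NS}, we pass to Gaussian space by smoothing. Fix $\tau>0$, put $t=\tau/N$, and let $X'=X+W$ with $W\sim\gamma_t$ independent of the input $X$. We first check that this does not change the source.

\begin{lem}\label{lem:tv}
If $X\sim p^{\otimes N}$, the total variation distance between the laws of $X$ and $X'$ tends to $0$.
\end{lem}
\begin{IEEEproof}
The squared Hellinger distance is subadditive over products. It therefore suffices to show that $\int(\sqrt{p*\gamma_t}-\sqrt p)^2=o(t)$ in one dimension.

Let $\psi=\sqrt p\in H^1(\R)$, and let $m_t(x)$ and $\sigma_t^2(x)$ be the mean and variance of $\psi(x+W)$. Plancherel's theorem and dominated convergence give $\int(m_t-\psi)^2=o(t)$. Next, $p*\gamma_t=m_t^2+\sigma_t^2$, so
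\[
0\le\sqrt{p*\gamma_t}-m_t\le\sigma_t\min(1,\sigma_t/m_t).
\]
By the Gaussian Poincar\'e inequality, $\sigma_t^2/t\le(\psi')^2*\gamma_t$, and the right-hand side converges in $L^1$. Also $\sigma_t/m_t\to0$ pointwise, since $\psi$ is positive, bounded and continuous. Hence $\int(\sqrt{p*\gamma_t}-m_t)^2=o(t)$.
\end{IEEEproof}

Let $Y=Q_N(X')$ and $v_y(x)=\Pr(Y=y\,|\,X=x)$. Write $J=J(R,D)$ in the setting of Theorem~\ref{thm:main}, and $J=2\pi e$ in that of Theorem~\ref{thm:latconv}.

\begin{lem}\label{lem:small}
For $\delta>0$, the quantity $Z_N=\E[v_Y(X)^\delta]$ satisfies
\[
\limsup_{N\to\infty}Z_N\le\exp\Big(-\frac{\delta\tau J}{2(1+\delta)^2}\Big).
\]
\end{lem}
\begin{IEEEproof}
It suffices to consider a subsequence with $Z_N\to Z>0$. Let $\nu$ have density $v_Y(X)^\delta/Z_N$ with respect to the law of $(X,Y)$. This density is at most $1/Z_N$. Nonnegativity of relative entropy, followed by \eqref{eq:level1}, gives
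\begin{equation}\label{eq:tilt}
\E_\nu\ln\frac1v\le\ell_N\triangleq\frac1\delta\ln\frac1{Z_N},\qquad
\E_\nu|\nabla\ln v|^2\le\frac{2N\ell_N}\tau .
\end{equation}
Let $\ell=\lim\ell_N$. We must prove that $J\le2(1+\delta)^2\ell/\tau$.

\emph{Lattice case.} The function $v_0$ is a probability density on $\R^N$. Under $\nu$, the vector $X-Y$ has density $f=v_0^{1+\delta}/Z_N$. By \eqref{eq:tilt},
\[
h(f)\le(1+\delta)\ell_N+\ln Z_N=\ell_N,\qquad \int\frac{|\nabla f|^2}f\le\frac{2(1+\delta)^2N\ell_N}\tau .
\]
Stam's inequality gives the claim.

\emph{Finite rate.} Let $\pi_N$ be the law under $\nu$ of a uniformly chosen coordinate pair $(X_i,Y_i)$. Since $\mathbb D(\nu_X\|p^{\otimes N})\le\ln(1/Z_N)$, the first marginal of $\pi_N$ converges to $p$.

By Lemma~\ref{lem:tv} and admissibility, $|X-Y|^2/N\le D+o(1)$ with probability tending to one. The same holds under $\nu$, whose density is bounded. Hence $(\pi_N)$ is tight. Along a further subsequence it converges weakly to a law $\pi$ with first marginal $p$ and distortion at most $D$.

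Convexity of relative entropy, and its superadditivity with respect to a product measure, give
\[
N\,\mathbb D(\pi_N\|p\otimes\pi_{N,Y})\le\mathbb D(\nu\|p^{\otimes N}\otimes\nu_Y)\le NR+o(N)+\ln\frac1{Z_N}.
\]
By lower semicontinuity, $\pi$ has mutual information at most $R$. Thus $J\le\mathcal J(\pi)$.

The measure $\nu$ has density $p^{\otimes N}(x)v_y(x)^{1+\delta}/Z_N$. For $\phi\in C_c^\infty(\R^2)$, integrating by parts in each $x_i$ gives
\begin{align*}
\E_{\pi_N}\big[2(\partial_x\phi+\varrho\phi)-\phi^2\big]
&=\frac1N\sum_i\E_\nu\big[-2(1+\delta)\phi(X_i,Y_i)\,\partial_i\ln v-\phi(X_i,Y_i)^2\big]\\
&\le\frac{(1+\delta)^2}N\E_\nu|\nabla\ln v|^2\le\frac{2(1+\delta)^2\ell_N}\tau .
\end{align*}
The integrand on the left is bounded and continuous. Passing to the limit and taking the supremum in \eqref{eq:J} proves the claim.
\end{IEEEproof}

\begin{IEEEproof}[Completion of both proofs]
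Assume $J>0$, as otherwise there is nothing to prove. Choose $0<J'<J$, and then $\delta>0$ with $(1+\delta)^2J'<J$. Put $H=\tau J'/2$ and $u=\zeta\sqrt{2J'}$.

Condition on $X=x$ and rescale $W$ to a standard Gaussian vector. The $(\zeta/\sqrt N)$-cores then have mutual distances at least $2\zeta/\sqrt\tau=u/\sqrt H$. Apply Theorem~\ref{thm:gauss} to the cores with $v_y(x)\le e^{-H}$, and Markov's inequality to the others. This gives
\[
\Pr\big(M_{Q_N}(X')>\zeta/\sqrt N\big)\le e^{-u}+\omega_u(H)+e^{\delta H}Z_N .
\]
We may replace $X'$ by $X$ at a cost $o(1)$. At finite rate this is Lemma~\ref{lem:tv}, and in the lattice case both vectors are uniform modulo the lattice. Let $N\to\infty$ and then $\tau\to\infty$. The last two terms vanish by Theorem~\ref{thm:gauss} and Lemma~\ref{lem:small}. Finally, let $J'\to J$.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:main}, Part 2}\label{app:ach}
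\begin{lem}\label{lem:approx}
Let $J=J(R,D)<\infty$ and $\eta>0$. There is a channel $W$ with finitely many real outputs such that $I(X;Y)\le R+\eta$, $\E(X-Y)^2\le D+\eta$ and $J_W\le J+\eta$, and such that $\ln W(y|\cdot)$ has bounded first and second derivatives.
\end{lem}
\begin{IEEEproof}
Take a feasible law with a score $S$ such that $\E S^2\le J+\eta/2$. Replace $Y$ by a finitely valued function $\hat Y$ of $Y$ that is close to $Y$ in $L^2$. This does not increase the mutual information.

By \eqref{eq:score}, the function $w_y(x)=\Pr(\hat Y=y|X=x)$ has weak derivative $\E[S1\{\hat Y=y\}|X=x]$. The Cauchy--Schwarz inequality then gives $\sum_y(w_y')^2/w_y\le\E[S^2|X=x]$.

Now mix $w$ with a small multiple of the uniform distribution, and extend it by constants outside a large interval. Neither step increases the Fisher information. The result is bounded away from zero, and its derivative is square integrable with compact support. Mollifying it therefore changes the Fisher information arbitrarily little. In these three steps the mutual information and the distortion change arbitrarily little, by dominated convergence.
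\end{IEEEproof}

\begin{IEEEproof}[Proof of Part 2]
We use the likelihood encoder \cite{SCP}, made deterministic by an exponential race as in \cite{LEG}. Take $W$ from Lemma~\ref{lem:approx}, with derivative bound $B$ and output law $P_Y$. Draw $n=\lceil e^{N(R+2\eta)}\rceil$ independent codewords $y_j$ from $P_Y^{\otimes N}$, and independent standard Gumbel variables $\Gamma_j$. Put
\[
L_j(x)=\sum_{i=1}^N\ln\frac{W(y_{ji}|x_i)}{P_Y(y_{ji})},\qquad
\Sigma(x)=\frac1n\sum_je^{L_j(x)},\qquad v_j=\frac{e^{L_j}}{n\Sigma}.
\]
The quantizer outputs the codeword that maximizes $L_j(x)+\Gamma_j$. Over the Gumbel variables, index $j$ wins with probability $v_j$.

The rate exceeds $I(X;Y)$, so the soft-covering lemma \cite{HV,Cuff} gives $\E|\Sigma(X^{[N]})-1|\to0$. On the event $\Sigma\ge\frac12$ we have $v_j\le2e^{L_j}/n$. Hence an event that has vanishing probability for the input and output of $W^{\otimes N}$ also has vanishing probability for the input and the chosen codeword. In particular, the distortion exceeds $N(D+2\eta)$ with probability $o(1)$.

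Let $d=\zeta/\sqrt N$ and $a_{jl}=d\,|\nabla L_j(x)-\nabla L_l(x)|+Bd^2$. By Taylor's formula, the margin at $x$ exceeds $d$ if some $j$ beats every $l\ne j$ by more than $a_{jl}$. Over the Gumbel variables, this has probability
\[
\sum_j\frac{v_j}{v_j+\sum_{l\ne j}v_le^{a_{jl}}}\ \ge\ \Big(\sum_{j,l}v_jv_le^{a_{jl}}\Big)^{-1},
\]
where we used Jensen's inequality.

The numbers $a_{jl}$ are uniformly bounded, and $a_{jj}\to0$. For $j\ne l$ and $\Sigma\ge\frac12$ we have $v_jv_l\le4e^{L_j+L_l}/n^2$. The weight $e^{L_j+L_l}$ turns $y_j,y_l$ into two conditionally independent outputs of $W^{\otimes N}$. For such outputs, $|\nabla L_j-\nabla L_l|^2/N\to2J_W$ in probability, since the scores have conditional mean zero. Therefore $\E\sum_{j,l}v_jv_le^{a_{jl}}\le e^{\zeta\sqrt{2J_W}}+o(1)$. Another use of Jensen's inequality gives, on average over the ensemble,
\[
\Pr\big(\sqrt NM_Q>\zeta\big)\ge e^{-\zeta\sqrt{2(J+\eta)}}-o(1).
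\]

For a fixed quantizer, let $\Psi(Q)=\int_0^\infty e^{-\zeta}\Pr(\sqrt NM_Q>\zeta)\,d\zeta\in[0,1]$. All but a fraction $o(1)$ of the ensemble has excess-distortion probability $o(1)$. Among these quantizers we can choose one with $\Psi\ge(1+\sqrt{2(J+\eta)})^{-1}-o(1)$. Letting $\eta\to0$ slowly gives an admissible sequence with $\liminf\Psi\ge(1+\sqrt{2J})^{-1}$.

By Part 1, any subsequential limit of its survival functions is at most $e^{-\zeta\sqrt{2J}}$. The bound on $\Psi$ forces equality for almost every $\zeta$. Monotonicity then gives convergence for every $\zeta>0$.
\end{IEEEproof}

\subsection{Lemmas for Theorem \ref{thm:fast}}\label{app:lemmas}
From now on $C$ denotes an absolute constant, and $N$ is large in terms of $\varepsilon$ and of a fixed number $s>0$.

Let $z$ have nonzero leaves. Label the edge from $v$ to a child $c$ by $\alpha_c=\|z_c\|^{q_v}/(2\|z_v\|^{q_v})$. The labels of two siblings sum to one. For a leaf $i$ below $v$, let $w_{i|v}$ be the product of the labels on the path from $v$ to $i$, and put $\chi_v=\frac{n_v}b\sum_iw_{i|v}^2\ge1$. Call a vector \emph{regular} if $\chi_v\le1+\varepsilon$ at all of its nodes. This property is invariant under scaling.

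\begin{lem}\label{lem:shape}
\begin{enumerate}
\item Irregular vectors occupy at most a fraction $1/N$ of $K_v$.
\item For $r,d>0$, we have $\vol(rK_v+d\B)\le\vol(rK_v)\exp\big((1+C\varepsilon)d\sqrt{n_vb}/r\big)$.
\item If $y\in\R^N$ is regular and $\|y\|=1+o(1)$, then $\big||y|^2/k-1\big|\le C\varepsilon$. Moreover, for $|w|\le3s\sqrt k/N$,
\[
\Big|\|y+w\|-\|y\|-\frac{y\cdot w}k\Big|\le\frac{C\sqrt\varepsilon\,|w|}{\sqrt k}.
\]
\end{enumerate}
\end{lem}
\begin{IEEEproof}
1) In polar coordinates for a child $c$ of $u$, the variable $x=\|z_c\|^{q_u}$ has volume element proportional to $x^{a-1}dx$. So, for $z_v$ uniform in $K_v$, the variables $\xi_u=2\alpha_{u0}-1$ at the internal nodes are independent, each with density proportional to $(1-\xi^2)^{a-1}$ on $[-1,1]$. For large $a$,
\[
\E(1+\xi^2)^{a/2}\le\E(1-\xi^2)^{-a/2}=\sqrt2+o(1)\le2 .
\]
Let $\chi^{(j)}$ be $2^j$ times the sum of the squared label products over the paths of length $j$ from $v$. Then $\chi^{(j+1)}/\chi^{(j)}$ is an average of the numbers $1+\xi_u^2$ at depth $j$, with weights determined by the higher levels. Convexity gives $\E(\chi^{(j+1)})^{a/2}\le2\,\E(\chi^{(j)})^{a/2}$, and hence $\E\chi_v^{a/2}\le k$. By Markov's inequality and a union bound, the irregular fraction is at most $k^2(1+\varepsilon)^{-a/2}\le1/N$.

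2) Suppose that $\chi_u\le\frac32$ at all nodes. Since $\chi_u\ge1+\xi_u^2$, all labels lie in $[\frac18,1]$. The ratio $|z_i|/\|z_v\|$ is the product of the factors $(2\alpha)^{1/q}$ along the path, and the exponents sum to at most $2\varepsilon$. The ratio is therefore $1+O(\varepsilon)$. The gradient of $\ln\|z_v\|$ has blocks $w_{i|v}z_i/|z_i|^2$, so
\begin{equation}\label{eq:grad}
\big|\nabla\|z_v\|\big|\le(1+C\varepsilon)\sqrt{\chi_vb/n_v}.
\end{equation}
At every point of differentiability the gradient has length at most one, because $\|z\|\le|z|$. Thus the ratio of area to volume for $K_v$, which equals $n_v\E\big|\nabla\|z_v\|\big|$, is at most $(1+C\varepsilon)\sqrt{n_vb}$. The claim follows because $\ln\vol(rK_v+d\B)$ is concave in $d$, by the Brunn--Minkowski inequality.

3) The first claim follows from the ratios just computed. Move from $y$ to $y+w$, a distance at most $3s/\sqrt{Nb}$. As long as all $\chi_u\le\frac32$, inequality \eqref{eq:grad} shows that $\ln\|y_v\|$ changes by $O(s/\sqrt{Nn_v})$. The logarithm of the label $\alpha_v$ then changes by $O(s\sqrt{n_v/N}/a)$. These changes sum to $O(s/a)=o(1)$ along any path. By continuity, every $\chi_u$ stays below $1+2\varepsilon$ on the whole segment.

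At a point $y'$ of the segment, the gradient $g$ of the norm therefore satisfies $|g|^2\le(1+C\varepsilon)/k$. Also $g\cdot y=\|y'\|+o(1)=1+o(1)$. Expanding the square gives $|g-y/k|^2\le C\varepsilon/k$. Integrating along the segment completes the proof.
\end{IEEEproof}

\begin{lem}\label{lem:section}
Let $\mathcal S$ be a family of disjoint nodes that do not cover all coordinates. Let $K^{\mathcal S}$ be the section of $K$ on which their coordinates vanish. Its volume, in its own dimension, satisfies
\[
\vol K^{\mathcal S}\le\vol K\prod_{v\in\mathcal S}\frac{16^a}{\vol K_v}.
\]
\end{lem}
\begin{IEEEproof}
Suppose the children of $u$ have $q_ui$ and $q_uj$ free coordinates, where $i,j\in[0,a]$ are real. By polar coordinates, the section at $u$ has volume equal to the product of the volumes for its children times
\[
F(i,j)=(i+j+1)\,I(i,j),\qquad I(i,j)=\int_0^1(2x)^i(2-2x)^jdx .
\]
Here a zero-dimensional section has volume one.

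We have $I(a,a)\ge1/(a+1)$, $I(a,0)=2^a/(a+1)$ and $I(0,0)=1$. So $I(i,j)\le4^{2a-i-j}I(a,a)$ holds at the corners of $[0,a]^2$. It holds throughout, because $\ln I$ is convex, and it follows for $F$ as well.

A node $v\in\mathcal S$ contributes $a$ to $2a-i-j$ at its parent, $a/2$ at the next ancestor, and so on, for a total of at most $2a$. Multiplying over the tree proves the lemma.
\end{IEEEproof}

\begin{lem}\label{lem:pairs}
Let $z\in K$ and $\frac12\le r\le1$. On average over $\Lambda$:
\begin{enumerate}
\item the number of $\lambda\in\Lambda\setminus\{0\}$ with $z-\lambda\in rK$ is at most $(1+O(1/N))r^N\mu+O(N^{-2})$;
\item the number of those that also have $|z\cdot(z-\lambda)|>\varepsilon k$ is $O(N^{-2})$;
\item if $r^N\mu\ge1$, the fraction of space outside $\Lambda+rK$ is at most $1/(r^N\mu)+O(1/N)$.
\end{enumerate}
\end{lem}
\begin{IEEEproof}
Conditioning on independent checks multiplies the expectation of a nonnegative variable by at most $1+O(1/N)$. We may therefore ignore it in 1) and 2). A centered cube of side $\eta$ lies in $N^{-2}K$. Hence any translate of $\eta\Z^N$ has at most $(1+O(1/N))\eta^{-N}\vol(rK)$ points in $rK$. The same estimate holds for each section.

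Let $\lambda\in\eta\Z^N\setminus\{0\}$ with $z-\lambda\in K$. By \eqref{eq:nest}, its coordinates have absolute value less than $4$. So $\lambda_v/\eta$ vanishes modulo $P$ only if $\lambda_v=0$. If $\mathcal S$ is the family of maximal nodes on which $\lambda$ vanishes, then
\[
\Pr(\lambda\in\Lambda)=P^{-R_\Lambda}\prod_{v\in\mathcal S}P^{R_v}.
\]
The case $\mathcal S=\emptyset$ gives the main term in 1).

Setting leaves to zero does not increase the norm. Thus, for $\mathcal S\ne\emptyset$, the remaining coordinates of $z-\lambda$ form a point of $K^{\mathcal S}$. By Lemma~\ref{lem:section}, this family contributes at most
\[
2\mu\prod_{v\in\mathcal S}\frac{16^a}{\mu_v}\le2\mu N^{-7|\mathcal S|}.
\]
There are fewer than $N$ nodes, and $\mu\le2N^4$. The sum over all nonempty $\mathcal S$ is therefore $O(N^{-2})$. This proves 1).

For 2), only $\mathcal S=\emptyset$ remains. The grid cubes around the points in question lie in $(1+N^{-2})K\cap\{y:|z\cdot y|>\varepsilon k/2\}$. The body $K$ is invariant under sign changes of its $k$ leaves, and the leaves have bounded length. By Hoeffding's inequality, this set has volume $e^{-\Omega(\varepsilon^2k)}\vol K$, which proves 2).

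For 3), let $U$ be the number of lattice points in $x+rK$, with $x$ uniform modulo $\Lambda$. Then $\E U=r^N\mu$. Integrating 1) over $z\in rK$ gives $\E[U(U-1)]\le(1+O(1/N))(r^N\mu)^2$. Chebyshev's inequality finishes the proof.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:fast}}\label{app:fast}
\begin{IEEEproof}
We work before rescaling. Since $V=\vol K/\mu$, the inclusions \eqref{eq:nest} and Stirling's formula give
\begin{equation}\label{eq:V}
1-o(1)\le V^{1/N}\sqrt{b/(2\pi e)}\le4^\varepsilon+o(1).
\end{equation}

\emph{Step 1: overflow and second moment.}
Put $d_0=s\sqrt k/N=s/\sqrt{Nb}$. By Lemma~\ref{lem:shape}, the average over $x$ of the number of points of $\Lambda_v$ in $x_v+\rho_vK_v+d_0\B$ is at most $e^{2s}4^aLP$. By Markov's inequality and a union bound, the points within distance $d_0$ of an overflowing input make up a fraction $O(e^{2s}/N)$ of space.

By Lemma~\ref{lem:pairs} with $r=1$, with probability $1-o(1)$ the root list is empty on at most a fraction $N^{-1/2}$ of space. The squared error is at most $16^\varepsilon k$ when the search succeeds, and at most $4N$ otherwise. With \eqref{eq:V}, this gives $G(Q)\le(16^\varepsilon+o(1))/(2\pi e)$.

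\emph{Step 2: good points.}
Let $\mathcal V$ be the Voronoi cell of $\Lambda$ for the norm $\|\cdot\|$, with ties broken as in the rule. Define $r_0$ by $r_0^N\mu=\varepsilon^{-1/2}$, and put $r_1=r_0+3s4^{-\varepsilon}/N$. Both radii are $1-o(1)$ and less than one.

Since $K\subseteq4^\varepsilon\sqrt k\,\B$, we have $r_1K\subseteq r_0K+3d_0\B$. Let $E$ be the difference of these two sets. By Lemma~\ref{lem:shape},
\[
\frac{\vol E}V\le\varepsilon^{-1/2}\Big(e^{3s(1+C\varepsilon)}-e^{3s4^{-\varepsilon}}\Big)+o(1)\le C_s\sqrt\varepsilon ,
\]
where $C_s$ depends only on $s$. Call $z\in\mathcal V$ \emph{good} if the following hold.
\begin{itemize}
\item $z\in r_0K$, and the coset $z+\Lambda$ avoids $E$.
\item Every point of $(z+\Lambda)\cap r_1K$ is regular.
\item Every such point $z'\ne z$ has $|z\cdot z'|\le\varepsilon k$.
\item $\|z\|\ge1-N^{-1/2}$.
\end{itemize}
We bound the expected fraction of $\mathcal V$ on which each condition fails. For the first it is at most $\sqrt\varepsilon+o(1)+\vol E/V$, by Lemma~\ref{lem:pairs}. For the second it is at most $r_1^N\mu/N=o(1)$, by Lemma~\ref{lem:shape}. For the third, restricted to $z\in r_0K$, it is $O(\varepsilon^{-1/2}N^{-2})$, by Lemma~\ref{lem:pairs}. For the last it is at most $\mu e^{-\sqrt N}$. After enlarging $C_s$, the expected fraction of points that are not good is at most $C_s\sqrt\varepsilon$.

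\emph{Step 3: contracting a good point creates margin.}
Let $z$ be good, let $|h|\le d_0/\sqrt2$, and put $w=h-sz/N$. Then $|w|\le3d_0$. By Lemma~\ref{lem:shape}, for small $\varepsilon$,
\[
\|z+w\|\le\|z\|-\frac sN\Big(1-\frac1{\sqrt2}-C\sqrt\varepsilon\Big)<r_0 .
\]
Let $z'\ne z$ belong to $z+\Lambda$. If $z'\notin r_1K$, then $z'\notin r_0K+3d_0\B$, because the coset avoids $E$. Hence $\|z'+w\|>r_0$.

If $z'\in r_1K$, then $z'$ is regular, $\|z'\|\ge\|z\|$, and $|z-z'|^2\le(2+C\varepsilon)k$. Applying Lemma~\ref{lem:shape} to both points gives
\[
\|z'+w\|-\|z+w\|\ge\frac{(z'-z)\cdot w}k-\frac{C\sqrt\varepsilon\,s}N
\ge\frac sN(1-C\sqrt\varepsilon)-\frac{\sqrt2\,|h|}{\sqrt k}.
\]
This is positive for $|h|\le d\triangleq(1-C'\sqrt\varepsilon)d_0/\sqrt2$, where $C'$ is a larger absolute constant.

So the origin is the unique nearest lattice point throughout the ball of radius $d$ around $(1-s/N)z$, and it belongs to the root list. Unless that ball contains an overflowing input, $M_Q((1-s/N)z)\ge d$. The contraction multiplies volume by $e^{-s}+o(1)$. By \eqref{eq:V},
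\[
\frac{\sqrt N\,d}{V^{1/N}}\ge\frac{(1-C\sqrt\varepsilon)\,s}{\sqrt{4\pi e}} .
\]
Hence, after rescaling to $V=1$,
\begin{equation}\label{eq:final}
\Pr\Big(\sqrt NM_Q\ge\frac{(1-C\sqrt\varepsilon)s}{\sqrt{4\pi e}}\Big)\ge e^{-s}-f_s-o(1),
\end{equation}
where $f_s$ is the fraction of $\mathcal V$ that is not good.

\emph{Step 4: all margins at once.}
We may assume $\delta<1$. Let $s$ range over the positive multiples of $\delta/4$ up to $\ln(1/\delta)+1$. The construction does not depend on $s$. For small enough $\varepsilon$, Markov's inequality shows that all these finitely many $f_s$ are at most $\delta/4$, with probability at least $\frac23$.

Given $\zeta$, put $u=\zeta\sqrt{4\pi e}$. The assertion is trivial if $u\ge\ln(1/\delta)$. Otherwise choose a grid value $s\in[u+\delta/4,u+\delta/2]$. For small $\varepsilon$ we have $(1-C\sqrt\varepsilon)s>u$, and also $e^{-s}\ge e^{-u}-\delta/2$. Now \eqref{eq:final} gives the margin bound, and Step 1 gives the bound on $G(Q)$.
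\end{IEEEproof}

\end{document}
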